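# A Computational Barrier for Conformal Inference under Unknown Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal prediction (WCP) corrects for covariate shift with a learned density ratio and inherits the error of that ratio. For a class with $d$ parameters, coverage error $\epsilon$ costs about $d/\epsilon^2$ target examples. With unlimited computation, debiasing lowers this to about $1/\epsilon^2$. We show that the saving is in general unavailable in polynomial time. If continuous learning with errors is hard, every efficient procedure needs $d^{1-o(1)}/\epsilon^2$ target examples at every polynomially small $\epsilon$. This holds even when the ratio is a single neuron with values in $[1/2,2]$, the source covariate law is known, and labeled source data are plentiful. It applies to arbitrary prediction sets that are marginally valid and nearly as short as the oracle's. The bound is tight: clipped WCP with a convex fitting step attains it, also for unbounded ratios. Finally, for stratified shifts built from any base class, we prove that beating the rate of WCP is equivalent to agnostically learning that class.

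## 1. Introduction

Conformal prediction turns a nonconformity score into prediction sets with prescribed coverage (Vovk et al., 2005). Under covariate shift, the labeled data come from a source law $P$, while coverage is required under a target law $Q$. WCP (Tibshirani et al., 2019) handles this by reweighting the calibration scores with the density ratio $w^*=dQ_X/dP_X$.

The ratio usually has to be learned, and its $L_1$ error then enters the coverage bound at first order (Lei & Candès, 2021). Wang & Goel (2026) obtain dataset-conditional guarantees for learned, unbounded ratios by clipped least-squares importance fitting (CLISF). Their method uses order $d/\epsilon^4$ unlabeled examples and solves a nonconvex problem, and they ask for efficient alternatives.

Even an optimal ratio estimator has error of order $\sqrt{d/m}$ from $m$ target examples. But calibration requires only one number, a quantile, so it need not pay for all $d$ parameters. Debiasing methods use the source labels to cancel the first-order error, without any model for those labels (Kim et al., 2022; Gu et al., 2026; Gu, 2026). They do so by solving an adversarial optimization problem over the ratio class.

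**Example 1.1.** Suppose $w^*(x)=\theta\cdot x$. The least-squares residual of any label is orthogonal to $w^*$, so the target mean of the label equals the target mean of its linear fit. There is no need to learn $\theta$. Now suppose
$$w^*(x)=\psi_0(\theta\cdot x),\qquad \psi_0(t)=\exp(\max\{t,t/2\}),$$
so that the log-ratio is one leaky ReLU. This class also has $d$ parameters, and we will see that a convex program learns it. The analogue of least squares, however, must make the residual orthogonal to every such neuron.

This raises the question: *Can a polynomial-time procedure calibrate under an unknown covariate shift with fewer target examples than it takes to learn the shift?*

Under a standard lattice assumption the answer is no, already for the neuron of Example 1.1. Our contributions are as follows.

**A tight lower bound for all efficient procedures.** Every efficient procedure has worst-case error at least $d^{-o(1)}\min\{1,\sqrt{d/m}\}$ (Theorem 4.3). For the neuron above, with bounded ratio and known $P_X$, we obtain this comparison.

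| | Unlimited computation | Polynomial time |
|---|---|---|
| Target examples for error $\epsilon=d^{-k}$ | $\tilde O(1/\epsilon^2)$ | $d^{1\pm o(1)}/\epsilon^2$ |
| Error with $n=d^2$ examples from each law | $\tilde O(n^{-1/2})$ | $n^{-1/4\pm o(1)}$ |

**A matching convex algorithm.** For a family of links that includes $\psi_0$ and the exponential, we replace CLISF by a convex program. Clipped WCP then needs $\tilde O(d/\epsilon^2)$ target examples, with no bound on the ratio or its moments (Theorem 3.1).

**A characterization of when debiasing is efficient.** Consider shifts that act separately in $L$ strata through an arbitrary base class. If the base class is efficiently agnostically learnable, $\tilde O(1/\epsilon^2)$ target examples suffice. Otherwise, no efficient procedure improves on $L/\epsilon^2$ by any power of $L$ (Theorem 4.6).

### 1.1. Related Work

**Reweighting under covariate shift.** Pournaderi (2026) proves sharp dataset-conditional bounds for a known ratio. For mean estimation with learned ratios, Adil & Błasiok (2025) give efficient algorithms with $\epsilon^{-2}$ dependence for Gaussians and $\epsilon^{-8}$ dependence for exponential families. Our upper bound combines source discrimination (Bickel et al., 2009), the matching loss (Auer et al., 1995), a likelihood argument in the style of Wong & Shen (1995), and the clipping bias of Wang & Goel (2026).

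**Avoiding the first-order error.** Gibbs et al. (2025) obtain coverage over a linear class of shifts without target data. Doubly robust calibration (Qiu et al., 2023; Yang et al., 2024) gains accuracy from a model of the labels. Multiaccurate predictors transfer to all shifts in a class (Kim et al., 2022). Gu et al. (2026) show that the estimation error of a black-box nuisance can be made to enter squared, and Gu (2026) treats generic propensity classes. Proposition 3.2 adapts these ideas to quantiles, and we claim no novelty for it.

**Hardness and agnostic learning.** Multicalibration is known to be tied to agnostic learning (Hébert-Johnson et al., 2018; Casacuberta et al., 2025). Those results concern algorithms that must output a predictor. Ours concern any procedure, including one that outputs a single threshold. We borrow three tools:

- cosine labels from continuous LWE and their correlation with a ReLU (Song et al., 2021; Diakonikolas et al., 2023);
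- the double-run argument for leakage resilience of weak pseudorandom functions (Pietrzak, 2009; Barak et al., 2011; Dodis & Yu, 2013);
- the passage from refutation to learning (Vadhan, 2017; Kothari & Livni, 2018).

To our knowledge, a computational lower bound on the rate of calibration under covariate shift is new.

## 2. Preliminaries

**Density ratios.** The laws $P$ and $Q$ on $\mathcal X\times\mathcal Y$ share the conditional law of $Y$ given $X$. The score $S=s(X,Y)$ has a continuous distribution under $P$. Write
$$F_Q(t)=Q(S\le t),\qquad C_t(x)=\{y:s(x,y)\le t\}.$$
We fix $\alpha\in(0,1)$ and put $\bar\alpha=\min\{\alpha,1-\alpha\}$. The oracle threshold is $\tau^*=\inf\{t:F_Q(t)\ge1-\alpha\}$. For $B\ge1$, the clipped ratio is $w_B^*=\min\{w^*,B\}$ and the clipping bias is $\Delta_B=1-\mathbb E_Pw_B^*$.

**Neuron classes.** For an efficiently computable link $\psi:\mathbb R\to[0,\infty)$, let
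$$\mathcal W_\psi=\{x\mapsto\psi(\theta\cdot x):\theta\in\mathbb R^d\}.$$
An intercept can be included as a constant feature. We call $\psi$ *kinked* if $\psi(0)=1$, $\psi$ is $C^3$ on $[-1,0]$ and on $[0,1]$, and its one-sided derivatives at $0$ are positive and different. The link $\psi_0$ is kinked.

**Computation.** *Efficient* means computable by randomized circuits of polynomial size, which includes polynomial-time algorithms. Real numbers are handled to polynomially many bits, and we suppress the resulting negligible errors, as is usual with the assumption below. Let $G$ be the Gaussian law on $\mathbb R^r$ with density $e^{-\pi\|x\|^2}$.

**Assumption 2.1** (Continuous LWE). Let $v$ be a uniform unit vector in $\mathbb R^r$. Given $v$, draw independent pairs
$$(x,z),\qquad x\sim G,\qquad z=2\sqrt r\,(v\cdot x)+e'\bmod 1,$$
where $e'\sim\mathcal N(0,1/(2\pi r^2))$. No efficient test distinguishes polynomially many such pairs, with non-negligible advantage, from pairs in which $z$ is uniform and independent of $x$.

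Bruna et al. (2021) prove that an efficient distinguisher for these parameters gives an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. The *subexponential* form of the assumption says that, for some $c_0>0$, tests of size $2^{r^{c_0}}$ have advantage at most $2^{-r^{c_0}}$ for all large $r$.

### 2.1. Problem Statement

A procedure receives $n$ labeled examples from $P$ and $m$ unlabeled examples from $Q_X$. It knows a class containing $w^*$. Nothing further is assumed about $Y\mid X$.

**Definition 2.2.** A procedure is *$\epsilon$-accurate* on an instance in either of the following cases.

1. It is a threshold procedure, and its output $\tau$ satisfies $|F_Q(\tau)-(1-\alpha)|\le\epsilon$ with probability at least $2/3$.
2. It outputs a membership test for arbitrary sets $C(x)\subseteq\mathcal Y=[0,1]$, and
$$\Pr[Y\in C(X)]\ge1-\alpha-\epsilon,\qquad \mathbb E|C(X)|\le\mathbb E|C_{\tau^*}(X)|+\epsilon.$$
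Here $|\cdot|$ is length, and we average over the data and $(X,Y)\sim Q$.

The first notion is two-sided dataset-conditional coverage. The second asks only for expected marginal coverage, with a length requirement that excludes trivial sets. Our upper bounds achieve the first notion. Our lower bounds apply to both.

## 3. Convex Fitting of Clipped Weights

We first establish the rate that reweighting attains in polynomial time.

> **Algorithm 1: Clipped WCP with a convex fitting step**
>
> 1. Draw $T_1,\dots,T_N\sim\mathrm{Bernoulli}(1/(B+1))$. Draw $X_i$ from $Q_X$ if $T_i=1$ and from $P_X$ otherwise.
> 2. Let $u=\psi/(B+\psi)$ and $\ell(t,T)=\int_0^t(u(t')-T)\,dt'$. Find $\hat\theta$ minimizing $\sum_i\ell(\theta\cdot X_i,T_i)$ up to additive error $2$.
> 3. Set $\hat w(x)=\min\{\psi(\hat\theta\cdot x),B\}$.
> 4. On $n$ fresh labeled source examples, compute $\hat F(t)=\frac1n\sum_i\hat w(X_i')\mathbf 1[S_i'\le t]$.
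> 5. Return $\tau=\inf\{t:\hat F(t)\ge1-\alpha+\epsilon/2\}$, with $\inf\emptyset=\infty$.

**Theorem 3.1** (Reweighting in polynomial time). *Suppose $\psi(0)=1$ and all difference quotients of $\log\psi$ lie in $[1/2,1]$. Let $w^*\in\mathcal W_\psi$, with $P_X$ arbitrary. Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$, achieves*
$$1-\alpha\le F_Q(\tau)\le1-\alpha+\Delta_B+\epsilon.$$
*It uses $\tilde O(d/\epsilon^2)$ target examples, $\tilde O(Bd/\epsilon^2)$ unlabeled source examples and $\tilde O(B/\epsilon^2)$ labeled source examples. Here $\tilde O$ hides logarithms of $d$, $B$, $1/\epsilon$ and $1/\delta$.*

For this class, the bounds of Wang & Goel (2026) are of order $B^2d/\epsilon^4$ target examples and $B^4d/\epsilon^4$ unlabeled source examples. Their result also covers general and misspecified classes, which Theorem 3.1 does not.

### 3.1. Debiasing with Unlimited Computation

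The rate $\sqrt{d/m}$ is not a statistical limit.

**Proposition 3.2.** *Suppose $P_X$ is known and $w^*$ belongs to a class of $[0,2]$-valued functions of pseudo-dimension $O(d)$. For $2\le m\le n$, there is an $\epsilon$-accurate threshold procedure with*
$$\epsilon=\tilde O\left(\frac1{\sqrt m}+\sqrt{\frac dn}\cdot\min\Big\{1,\sqrt{\frac dm}\Big\}\right).$$

## 4. Lower Bounds for Efficient Conformal Inference

### 4.1. Warmup: Calibration as a Distinguisher

Our hard instances use the score $s(x,y)=y$ and a label generated from a bit $\zeta\in\{\pm1\}$. The label $Y$ is uniform on $[0,1/2]$ if $\zeta=1$ and uniform on $[1/2,1]$ otherwise. In a *null* instance, $\zeta$ is a fair coin independent of $X$.

**Lemma 4.1.** *Let $\epsilon\le\bar\alpha\kappa/8$. Every procedure yields a statistic $A\in\{0,1\}$, computed with one call to the procedure and one extra target example, with the following property. If the procedure is $\epsilon$-accurate on a null instance and on an instance with $\mathbb E_Q\zeta\ge\kappa$, then $\mathbb EA$ is larger on the former by at least $\bar\alpha\kappa/4$.*

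It therefore suffices to make informative labels look like fair coins. Pseudorandom labels alone are not enough. The labels must correlate with the shift, so the target sample carries information about their secret key. Moreover, Theorem 3.1 shows that this information can be extracted efficiently.

We resolve this by using $L$ independent keys, and making the shift so weak that the target sample carries only a constant amount of information about each. The $L$ weak shifts all move the target quantile in the same direction.

To state this formally, fix a covariate law $\mu$. For $g$ with values in $[-1,1]$, a *$g$-sample* consists of $n$ i.i.d. pairs $(x,\zeta)$ with $x\sim\mu$ and $\mathbb E[\zeta\mid x]=g(x)$. For a function $\phi$ of a sample, put
$$\mathrm{Adv}_\phi(g)=\mathbb E\phi(g\text{-sample})-\mathbb E\phi(0\text{-sample}).$$

A *key* $k$ specifies a function $g_k$ and a law $\nu_k$ of side information. Draw keys $k_1,\dots,k_L$ i.i.d. from a law $\Gamma$. Given the keys, independently draw $Z_j\sim\nu_{k_j}$ and samples $\mathcal D_j$. In the *planted* experiment, $\mathcal D_j$ is a $g_{k_j}$-sample. In the *null* experiment, it is a $0$-sample.

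**Lemma 4.2** (Leakage). *Suppose a law $\nu$ satisfies $\mathbb E_\nu(d\nu_k/d\nu)^2\le e$ for all $k$. Let $A$ be a randomized $[0,1]$-valued statistic of $(\mathcal D_j,Z_j)_{j\le L}$ whose means in the two experiments differ by at least $\xi$.*

*Define a random function $\phi$ as follows. Pick $j$ uniformly. Using fresh keys, draw the blocks before $j$ from the planted experiment and those after $j$ from the null experiment. Draw $Z_j\sim\nu$ and fix the coins of $A$. Let $\phi(\mathcal D)$ be the value of $A$ with $\mathcal D_j=\mathcal D$. Then*
$$\mathbb E_{k\sim\Gamma}\,\mathbb E_\phi\,\mathrm{Adv}_\phi(g_k)^2\ge\frac{\xi^2}{eL^2}.$$

The function $\phi$ is generated without knowledge of $k$, so it can be used to attack the pseudorandom labels.

### 4.2. The Optimal Polynomial-Time Rate

**Theorem 4.3** (Main theorem). *Suppose Assumption 2.1 holds. Fix $\alpha,c\in(0,1)$ and a kinked link $\psi$. Consider any procedure of size $\mathrm{poly}(d)$ that uses $m$ target examples and any polynomial number of labeled source examples. For all large $d$, it fails to be $\epsilon$-accurate with*
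$$\epsilon=d^{-c}\min\Big\{1,\sqrt{d/m}\Big\}$$
*on some instance of each of the following kinds.*

*(a) $P_X$ is an explicit law depending only on $d$ and $c$, $w^*\in\mathcal W_\psi$, and $1/2\le w^*\le2$ almost surely.*

*(b) $P_X=\mathcal N(0,I_d)$ and $w^*(x)\propto\exp\big(\sum_j(\theta_j\cdot x)^+\big)$, where the $\theta_j$ have disjoint supports.*

*Under the subexponential assumption, $d^{-c}$ can be replaced by $(\log d)^{-C}$ for a constant $C$.*

Part (b) shows that the barrier also occurs for a Gaussian source, with a ReLU network of at most $d$ nonzero weights. Combining part (a) with Section 3 gives the table in the introduction.

**Corollary 4.4** (A tight computational–statistical gap). *Suppose Assumption 2.1 holds. Consider instances with known $P_X$, $w^*\in\mathcal W_{\psi_0}$ and $1/2\le w^*\le2$.*

1. *Let $\epsilon=d^{-k}$ for a fixed $k>0$, and allow polynomially many source examples. Efficient procedures need $d^{1-o(1)}/\epsilon^2$ target examples, and Algorithm 1 uses $\tilde O(d/\epsilon^2)$. With unlimited computation, $\tilde O(1/\epsilon^2)$ suffice.*
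2. *Let $n=m$ with $d\le n\le\mathrm{poly}(d)$. The best efficient accuracy is $d^{\pm o(1)}\sqrt{d/n}$. With unlimited computation, accuracy $\tilde O(n^{-1/2}+d/n)$ is attainable.*

*Proof.* Apply Theorem 4.3(a) with arbitrarily small $c$. Apply Theorem 3.1 with $B=2$, so that $\Delta_B=0$. Apply Proposition 3.2 to $\mathcal W_{\psi_0}$ clipped at $2$, which has pseudo-dimension $O(d)$ because the link is monotone. ∎

**Remark 4.5** (Means and treatment effects). The bound of Theorem 4.3 also holds for the worst-case *bias* of every efficient $[0,1]$-valued estimator of $\mathbb E_QY$. Indeed, $\mathbb E_QY=1/2-\mathbb E_Q\zeta/4$. An estimator with bias at most $\kappa/16$ therefore has means differing by at least $\kappa/8$, and can replace the statistic of Lemma 4.1. Viewing $P$ as the controls and $Q$ as the treated gives the same barrier for the average treatment effect on the treated. This does not contradict the second-order rates of Gu et al. (2026) and Gu (2026), which assume that an adversarial problem over the class can be solved.

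### 4.3. Reweighting vs. Debiasing

We now identify the property that separates the two halves of Example 1.1. For each $r$, let $\mu$ be any law on $\{0,1\}^r$ and $\mathcal F$ any class of functions $\{0,1\}^r\to[-1,1]$. Write $\langle f,g\rangle=\mathbb E_\mu fg$. The *stratified problem* has covariates $(j,x)$, source covariate law $\mathrm{Unif}[L]\times\mu$, and ratio
$$w^*(j,x)=1+a_j\big(f_j(x)-\mathbb E_\mu f_j\big),\qquad f_j\in\mathcal F,\quad|a_j|\le1/4.$$

**Theorem 4.6** (Debiasing is equivalent to agnostic learning). *For every such family $(\mu,\mathcal F)$ and every fixed $\alpha$, the following are equivalent.*

1. *$\mathcal F$ is efficiently agnostically learnable under $\mu$. That is, circuits of size $\mathrm{poly}(r,1/\gamma)$, given a $g$-sample for any $g$, output with probability at least $2/3$ a $[-1,1]$-valued circuit $h$ with $\langle h,g\rangle\ge\sup_{f\in\mathcal F}\langle f,g\rangle-\gamma$.*
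2. *For all $L$ and $\epsilon$, the stratified problem has an $\epsilon$-accurate threshold procedure of size $\mathrm{poly}(r,L,1/\epsilon)$ that uses $O(\epsilon^{-2}\log(2/\epsilon))$ target examples.*
3. *There are constants $c\in(0,1)$ and $k>0$ such that, for all $L$ and $\epsilon=L^{-k}$, the stratified problem has an $\epsilon$-accurate procedure of size $\mathrm{poly}(r,L)$ that uses at most $\mathrm{poly}(r)\,L^{1-c}/\epsilon^2$ target examples.*

This theorem needs no hardness assumption. An efficient method that saves any power of $L$ can be converted into one that removes the dependence on $L$ altogether. It also shows that, for stratified classes, a lower bound like Theorem 4.3 cannot be proved without proving that agnostic learning is hard.

## 5. Conclusion

The first-order error of WCP can be removed statistically, but in general it cannot be removed efficiently. For a single leaky neuron, learning the weights, clipping them and reweighting uses an optimal number of target examples among efficient procedures. This conclusion is conditional on Assumption 2.1 and is tight up to a factor $d^{o(1)}$. Several questions remain.

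**Smooth links.** Our lower bound uses a kink. Smoother links admit a local linearization, and their optimal efficient rates may lie between first and second order.

**Source examples.** We prove optimality in the number of target examples. We do not know whether efficient procedures need $Bd/\epsilon^2$ source examples.

**Uniform reductions.** The reduction behind Theorem 4.3 is an explicit algorithm. The implication from (3) to (1) in Theorem 4.6 uses the minimax theorem and produces only circuits.

## Impact Statement

This work is theoretical. It concerns worst-case label distributions, and does not imply that debiasing is unhelpful on typical data.

## A. Proofs

Constants $C$ may change from line to line. The lower bounds in Sections A.4–A.7 do not depend on Sections A.1–A.3.

### A.1. Probabilistic Inequalities

We use the following standard consequence of Talagrand's inequality and peeling (see Giné & Koltchinskii, 2006).

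**Lemma A.1.** *Let $\mathcal H$ be a class of $[-2,2]$-valued functions. Suppose its $L_2$ covering numbers at scale $\eta\in(0,1)$ are at most $(C/\eta)^{Cd}$ under every probability measure. Let $\hat{\mathbb E}$ denote the average over $N\ge2$ i.i.d. points, and put $\lambda^2=(d\log N+\log(1/\delta))/N$. With probability at least $1-\delta$,*
$$|\hat{\mathbb E}h-\mathbb Eh|\le C'\lambda(\|h\|_2+\lambda)\qquad\text{for all }h\in\mathcal H.$$
*In particular, $\mathbb Eh\le2\hat{\mathbb E}h+C''\lambda^2$ for all nonnegative $h\in\mathcal H$.*

The covering condition holds for bounded classes of pseudo-dimension $O(d)$ (Haussler, 1992). It is preserved by differences, absolute values, and multiplication by a fixed bounded function.

### A.2. Proof of Theorem 3.1

Let $V=d\log N+\log(10/\delta)$, and take $N=\tilde O(Bd/\epsilon^2)$ with $N\ge C_1BV/\epsilon^2$ for a large constant $C_1$. Write $w^*(x)=\psi(\theta^*\cdot x)$. By Bayes' rule,
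$$\pi_i:=\Pr[T_i=1\mid X_i]=u(\theta^*\cdot X_i).$$
By the Chernoff bound, $\sum_iT_i$ and $\sum_i\pi_i$ are both at most $2N/B$ except with probability $\delta/5$. This gives the number of target examples.

**Running time.** The loss $\ell(\cdot,T)$ is convex, $1$-Lipschitz and bounded below. Outside $|t|\le C\log(BN)$, it is within $1/N$ of its asymptotes. Hence it is uniformly within $1/N$ of a convex piecewise linear function with polynomially many pieces. Step 2 thus reduces to a linear program, which is solvable in time polynomial in the bit length of the sample.

**Comparing the loss with a likelihood.** Let $p_q$ be the Bernoulli$(q)$ mass function and $H^2(q,q')=\sum_{T}(\sqrt{p_q(T)}-\sqrt{p_{q'}(T)})^2$. Fix $t^*$ and $t$. Let $\bar u$ be the function with $\bar u(t^*)=u(t^*)$ whose logit is affine with slope $1/2$, and put $q=\bar u(t)$. Then
$$\ell(t,T)-\ell(t^*,T)=\int_{t^*}^t(u-\bar u)+2\log\frac{p_{u(t^*)}(T)}{p_q(T)}.$$

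Suppose $t\ge t^*$. On $[t^*,t]$ we have $\bar u\le\min\{u,q\}$, and $u'\le u(1-u)$ almost everywhere. Therefore
$$\int_{t^*}^t(u-\bar u)\ge\int_{t^*}^t(u-q)^+\ge\int_q^{u(t)}\frac{y-q}{y(1-y)}\,dy=\mathrm{KL}(p_q\|p_{u(t)})\ge H^2(q,u(t)).$$
The case $t<t^*$ is symmetric.

Apply this with $t^*=\theta^*\cdot X_i$ and $t=\theta\cdot X_i$. Write $q_i$ for the resulting $q$, and $u_i=u(\theta\cdot X_i)$. The total loss of $\theta$ exceeds that of $\theta^*$ by at least
$$\sum_iH^2(q_i,u_i)+2\sum_i\log\frac{p_{\pi_i}(T_i)}{p_{q_i}(T_i)}.\tag{1}$$

**Controlling the likelihood.** Condition on the $X_i$. The vector $(\lceil N^2q_i\rceil)_i$ is determined by the position of $\theta$ relative to at most $N^3$ hyperplanes. It therefore partitions the parameters into $N^{O(d)}$ cells.

In each cell choose a representative $q'$, and put $b_i(T)=\sqrt{p_{q_i'}(T)}+1/N$. For every $\theta$ in the cell, $\sqrt{p_{q_i}}\le b_i\le\sqrt{p_{q_i}}+2/N$. Hence
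$$\mathbb E\prod_i\frac{b_i(T_i)}{\sqrt{p_{\pi_i}(T_i)}}\le\prod_i\Big(1-\tfrac12H^2(q_i,\pi_i)+\tfrac4N\Big)\le\exp\Big(4-\tfrac12\sum_iH^2(q_i,\pi_i)\Big).$$
By Markov's inequality and a union bound over cells, except with probability $\delta/5$,
$$\sum_i\log\frac{p_{\pi_i}(T_i)}{p_{q_i}(T_i)}\ge\sum_iH^2(q_i,\pi_i)-CV\qquad\text{for all }\theta.$$
At $\hat\theta$, the quantity (1) is at most $2$. The triangle inequality for $H$ then gives $\sum_iH^2(u_i,\pi_i)\le CV$.

**The error of the weights.** We have $|u_i-\pi_i|\le2\sqrt{\pi_i}\,H(u_i,\pi_i)+H^2(u_i,\pi_i)$. By Cauchy–Schwarz,
$$\frac1N\sum_i|u_i-\pi_i|\le C\sqrt{\frac V{BN}}+\frac{CV}N\le\frac{C\epsilon}{B\sqrt{C_1}}.$$
By Lemma A.1, except with probability $\delta/5$, a bound of the same form holds in expectation under the pooled law $(BP_X+Q_X)/(B+1)$. That law dominates $P_X/2$. Also, $\min\{\psi,B\}=B\min\{u/(1-u),1\}$ is a $4B$-Lipschitz function of $u$. For large $C_1$ we obtain
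$$\mathbb E_P|\hat w-w_B^*|\le\epsilon/4.$$

**Coverage.** Let $F_B(t)=\mathbb E_P[w_B^*\mathbf 1[S\le t]]$, so that $F_B\le F_Q\le F_B+\Delta_B$. The functions $\hat w\mathbf 1[S\le t]/B$ have squared norm at most $2/B$. Applying Lemma A.1 to them with $d=1$ and $n=\tilde O(B/\epsilon^2)$ gives $\sup_t|\hat F(t)-F_B(t)|\le\epsilon/2$, except with probability $\delta/5$.

If $\tau<\infty$, then $F_Q(\tau)\ge\hat F(\tau)-\epsilon/2\ge1-\alpha$. If $\tau=\infty$, the coverage is $1$. For every $t<\tau$,
$$F_Q(t)\le\hat F(t)+\epsilon/2+\Delta_B\le1-\alpha+\epsilon+\Delta_B.$$
Letting $t\uparrow\tau$ completes the proof. ∎

### A.3. Proof of Proposition 3.2

Let $\mathcal W$ be the class. Put $\lambda_n^2=d\log n/n$ and $\lambda_m^2=d\log n/m$. We may assume $\lambda_n\le1$. Norms are in $L_2(P_X)$. Split both samples in half.

On the first target half, let $\hat w$ minimize $\frac12\mathbb E_Pw^2-\hat{\mathbb E}_Qw$ over $\mathcal W$, up to $\lambda_m^2$. Then
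$$\tfrac12\|\hat w-w^*\|^2\le(\hat{\mathbb E}_Q-\mathbb E_Q)(\hat w-w^*)+\lambda_m^2.$$
Since $Q\le2P$, Lemma A.1 gives $\|\hat w-w^*\|\le C\min\{1,\lambda_m\}$ with probability at least $0.95$.

Use the scores in the first source half as candidate thresholds. With probability at least $0.95$, they cut the line into intervals of $Q$-mass $O(\log n/n)$. From now on, empirical averages refer to the second halves.

For a candidate $t$, let $g_t(x)=P(S\le t\mid X=x)$. Using only the source data, choose $p_t:\mathcal X\to[0,1]$ such that
$$\big|\mathbb E_P[hp_t]-\hat{\mathbb E}_P[h\mathbf 1[S\le t]]\big|\le C\lambda_n(\|h\|+\lambda_n)\qquad\text{for all }h\in\mathcal W-\mathcal W.$$
By Lemma A.1 and a union bound, with probability at least $0.95$ the function $g_t$ itself is feasible for every candidate. Define
$$\hat F(t)=\hat{\mathbb E}_P[\hat w\mathbf 1[S\le t]]+\hat{\mathbb E}_Qp_t-\mathbb E_P[\hat wp_t].$$
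Then
$$\hat F(t)-F_Q(t)=(\hat{\mathbb E}_P-\mathbb E_P)[\hat w\mathbf 1[S\le t]]+(\hat{\mathbb E}_Q-\mathbb E_Q)p_t+\mathbb E_P[(\hat w-w^*)(g_t-p_t)].$$

In each of the first two terms, the function is independent of the sample being averaged. By Hoeffding's inequality, with probability at least $0.95$ both terms are $O(\sqrt{\log n/m})$ for all candidates. The third term is at most $2C\lambda_n(\|\hat w-w^*\|+\lambda_n)$, because $g_t$ and $p_t$ are both feasible. Returning the candidate that minimizes $|\hat F(t)-(1-\alpha)|$ gives the claim. ∎

### A.4. Proof of Lemma 4.1

For $t\in[0,1]$,
$$F_Q(t)=t+(\mathbb E_Q\zeta)\min\{t,1-t\}.$$
This function is $2$-Lipschitz. On a null instance it equals $t$. On the other instance, $F_Q(1-\alpha)\ge1-\alpha+\bar\alpha\kappa$.

For a threshold procedure, take $A=\mathbf 1[\tau\ge1-\alpha-\epsilon]$. On the null instance, accuracy gives $\mathbb EA\ge2/3$. On the other instance, $A=1$ implies
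$$F_Q(\tau)\ge1-\alpha+\bar\alpha\kappa-2\epsilon>1-\alpha+\epsilon,$$
so $\mathbb EA\le1/3$. The gap is at least $1/3\ge\bar\alpha\kappa/4$.

For a set-valued procedure, take $A=\mathbf 1[U\in C(X)]$, where $X$ is the extra target example and $U$ is uniform on $[0,1]$. Then $\mathbb EA=\mathbb E|C(X)|$. On the null instance this equals the coverage, so it is at least $1-\alpha-\epsilon$. On the other instance it is at most
$$\tau^*+\epsilon\le1-\alpha-\bar\alpha\kappa/2+\epsilon.$$
The gap is at least $\bar\alpha\kappa/2-2\epsilon\ge\bar\alpha\kappa/4$. ∎

### A.5. Proof of Lemma 4.2

Let $M_j$ be the mean of $A$ when blocks $1,\dots,j$ are planted and the others are null. In all these hybrids, each $Z_i$ has its true law $\nu_{k_i}$.

Hybrids $j$ and $j-1$ differ only in $\mathcal D_j$. Given $k_j$, this sample is independent of $Z_j$ and of the other blocks. Changing the law of $Z_j$ from $\nu_{k_j}$ to $\nu$ gives
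$$M_j-M_{j-1}=\mathbb E\Big[\frac{d\nu_k}{d\nu}(Z_j)\,\mathrm{Adv}_\phi(g_k)\ \Big|\ j\Big],$$
where $k\sim\Gamma$ is independent of all the randomness defining $\phi$. By Cauchy–Schwarz,
$$(M_j-M_{j-1})^2\le e\,\mathbb E[\mathrm{Adv}_\phi(g_k)^2\mid j].$$
Therefore
$$\xi^2\le(M_L-M_0)^2\le L\sum_j(M_j-M_{j-1})^2\le eL^2\,\mathbb E\,\mathrm{Adv}_\phi(g_k)^2.\qquad∎$$

### A.6. Proof of Theorem 4.3

A procedure may ignore examples, so we may assume $m\ge d$. Let $r=\lceil d^{c/2}\rceil$, and let $L$ be the largest odd integer with $Lr\le d-1$. For large $d$, we have $L\ge d/(2r)$ and $m\le e^r$. Divide the first $Lr$ coordinates of $\mathbb R^d$ into $L$ blocks of length $r$. Constants may depend on $\psi$, and $c_1>0$ is a sufficiently small constant.

**The labels.** Given a pair $(x,z)$ as in Assumption 2.1, draw a bit $\zeta$ with mean $\sigma\cos(2\pi z)$. The sign $\sigma\in\{\pm1\}$ is chosen below. If $z$ is uniform, then $\zeta$ is a fair coin independent of $x$. Otherwise,
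$$\mathbb E[\zeta\mid x]=g_v(x):=\sigma e^{-\pi/r^2}\cos(\omega\,v\cdot x),\qquad\omega=4\pi\sqrt r.$$
Note that $|\mathbb E_Gg_v|\le e^{-4\pi r}$. We apply Lemma 4.2 with $\mu=G$, and with uniform unit vectors $v_1,\dots,v_L$ as keys.

**A kink correlates with the labels.** Let $0<a\le r^{-1/2}$ and $\varphi(t)=(\psi(at)-1)e^{-\pi t^2}$. On each of $[-\sqrt r,0]$ and $[0,\sqrt r]$, the function $\varphi$ and its first three derivatives are bounded in absolute value by $Cae^{-t^2}$. Integrating by parts three times on each interval gives
$$\int_{-\sqrt r}^{\sqrt r}\varphi(t)\cos(\omega t)\,dt=-\frac{a\,(\psi'(0+)-\psi'(0-))}{\omega^2}+O\Big(\frac a{\omega^3}\Big).\tag{2}$$
The main term is the jump of $\varphi'$ at $0$. The boundary terms at $\pm\sqrt r$ are $O(ae^{-r})$. Choose $\sigma$ to be the sign of the main term.

**The instance for (a).** Put
$$a=c_1\sqrt{\frac d{rm}},\qquad\tilde x=x\,\mathbf 1[\|x\|\le\sqrt r],\qquad\bar\psi=\mathbb E_G\,\psi(a\,v\cdot\tilde x).$$
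By rotation invariance, $\bar\psi$ does not depend on $v$, and $\bar\psi=1+O(a)$.

A source example is generated as follows. With probability $1/2$, its covariate is the last basis vector $e_d$ and its bit is fair. Otherwise, pick a uniform block $j$ and draw $x\sim G$. The covariate has $\tilde x$ in block $j$ and zeros elsewhere. The bit has mean $g_{v_j}(x)$ in the planted instance and is fair in the null instance. The law $P_X$ does not depend on the keys.

In both instances, let $\theta$ equal $av_j$ on block $j$. Choose its last coordinate so that $\psi(\theta_d)=2-\bar\psi$, which is possible because $\psi$ takes all values near $1$. Then $w^*(x)=\psi(\theta\cdot x)$ has $P$-mean $1$. Since $|a\,v\cdot\tilde x|\le c_1$, it lies in $[1/2,2]$. Define $Q=w^*P$.

Under $Q$, the atom $e_d$ has mass $1-\bar\psi/2$ and the blocks have equal mass. Within block $j$, the variable $x$ has law $G_{v_j}$, where
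$$dG_v/dG=\psi(a\,v\cdot\tilde x)/\bar\psi,\qquad\chi^2(G_v\|G)\le Ca^2.$$

In the planted instance,
$$\mathbb E_Q\zeta=\tfrac12\mathbb E_Gg_v+\tfrac12\mathbb E_G\big[(\psi(a\,v\cdot\tilde x)-1)g_v(x)\big].$$
A Chernoff bound gives $G(\|x\|>\sqrt r)\le2^{r/2}e^{-\pi r/2}\le e^{-r}$. So replacing the truncation $\|x\|\le\sqrt r$ by $|v\cdot x|\le\sqrt r$ changes the second term by $O(a\sqrt r\,e^{-r})$. The first term is $o(a/r)$ because $m\le e^r$. By (2), for all keys,
$$\mathbb E_Q\zeta\ge\kappa:=c_2\,r^{-3/2}\sqrt{d/m},\tag{3}$$
for a constant $c_2>0$.

**Simulating the data for (a).** Let $Z_j$ consist of a Poisson number of draws from $G_{v_j}$, with mean $2(m+1)/L$. Let $\nu$ be the same law with $G$ in place of $G_{v_j}$. Then
$$\mathbb E_\nu\Big(\frac{d\nu_v}{d\nu}\Big)^2=\exp\Big(\frac{2(m+1)}L\chi^2(G_v\|G)\Big)\le\exp(Cc_1^2)\le e.$$

To generate the $i$th source example, choose the atom or a block $j$ as above. In the latter case use the $i$th pair of $\mathcal D_j$.

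To generate the target examples, pool the points of all $Z_j$, keeping their block indices, and permute them at random. Their total number is Poisson with mean $2(m+1)$, independently of the keys and the $\mathcal D_j$. It is at least $m+1$ with probability at least $1/2$. Given the total and the keys, the points are i.i.d., with a uniform block $j$ and $x\sim G_{v_j}$. Take the first $m+1$, embed each $\tilde x$ in its block, and replace each by $e_d$ with probability $1-\bar\psi/2$. The result is an i.i.d. sample from $Q_X$.

Now compute the statistic of Lemma 4.1 on these data, and output $0$ if there were too few points. Suppose the procedure is $(\bar\alpha\kappa/8)$-accurate on all these instances. Then the means of the statistic in the two experiments differ by at least $\xi=\bar\alpha\kappa/8$.

**The instance for (b).** After rescaling, the source has independent blocks $x_j\sim G$, and independent Gaussian leftover coordinates. Put $a=c_1/\sqrt m$ and
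$$w^*(x)\propto\exp\Big(a\sum_j(v_j\cdot x_j)^+\Big).$$
Under $Q$ the blocks are independent, with laws $G_{v_j}\propto e^{a(v_j\cdot x)^+}G$. Again $\chi^2(G_v\|G)\le Ca^2$.

Given $x$, draw independent bits $\zeta_j$. They have means $g_{v_j}(x_j)$ in the planted instance and are fair in the null instance. Let $\zeta$ be their majority, which is a fair coin in the null instance.

The computation (2) applies to the link $e^{t^+}$ on the whole line, so take $\sigma=-1$. Under the planted $Q$, the $\zeta_j$ are then i.i.d. with mean $b\asymp a/r$. As a function of $b$, the mean of their majority vanishes at $0$ and has derivative
$$L\binom{L-1}{(L-1)/2}\Big(\frac{1-b^2}4\Big)^{(L-1)/2}=\Omega(\sqrt L)\qquad\text{for }0\le b\le L^{-1/2}.$$
Hence $\mathbb E_Q\zeta=\Omega(\sqrt L\,a/r)$, and (3) holds again.

Let $Z_j$ consist of $m+1$ draws from $G_{v_j}$, and let $\nu=G^{m+1}$. The second moment of the likelihood ratio is at most $(1+Ca^2)^{m+1}\le e$. Concatenating blocks and taking majorities simulates the data exactly. An accurate procedure therefore gives a gap of at least $\xi=\bar\alpha\kappa/8$ here too.

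**Breaking continuous LWE.** In either case, draw $\phi$ as in Lemma 4.2. This is efficient, since the reduction samples the other keys itself and $\nu$ involves no key.

Convert $2n$ challenge pairs into two labeled samples $\mathcal D,\mathcal D'$. Generate two independent $0$-samples $\mathcal D_0,\mathcal D_0'$, and compute
$$W_\phi=\big(\phi(\mathcal D)-\phi(\mathcal D_0)\big)\big(\phi(\mathcal D')-\phi(\mathcal D_0')\big)\in[-1,1].\tag{4}$$
If the challenge is uniform, $\mathbb EW_\phi=0$. Otherwise the two factors are independent given $v$ and $\phi$, so
$$\mathbb EW_\phi=\mathbb E\,\mathrm{Adv}_\phi(g_v)^2\ge\frac{\xi^2}{eL^2}.$$
Accepting with probability $(1+W_\phi)/2$ gives a test of size $\mathrm{poly}(d)$ and advantage $1/\mathrm{poly}(d)$.

Since $d=\mathrm{poly}(r)$, Assumption 2.1 allows this for only finitely many $d$. For large $d$ we have $\bar\alpha\kappa/8\ge d^{-c}\sqrt{d/m}$, which proves the theorem.

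Under the subexponential assumption, take $r=\lceil(\log d)^{C_2}\rceil$ with $C_2>\max\{1,1/c_0\}$. Then $\mathrm{poly}(d)=2^{o(r^{c_0})}$, and (3) gives the polylogarithmic bound. ∎

### A.7. Proof of Theorem 4.6

Say that $\mathcal F$ has a *weak learner* if, for every $\gamma$, there are $\eta=1/\mathrm{poly}(r/\gamma)$ and a polynomial-size circuit with the following property. Whenever $\sup_{f\in\mathcal F}|\langle f,g\rangle|\ge\gamma$, the circuit turns a $g$-sample, with probability at least $\eta$, into a $[-1,1]$-valued circuit $h$ with $|\langle h,g\rangle|\ge\eta$. We may assume $\eta\le\gamma$.

Statement (1) gives a weak learner: run the agnostic learner with accuracy $\gamma/2$, on $g$ or on $-g$ at random.

**Boosting.** This step is the standard one of Hébert-Johnson et al. (2018). Given a weak learner and examples for any $g$, we can efficiently find, with probability $1-\delta$, a $[-1,1]$-valued $p$ with
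$$|\langle f,g-p\rangle|\le2\gamma\qquad\text{for all }f\in\mathcal F\cup\{1,\operatorname{sign}p\}.\tag{5}$$

Start from $p=0$. We simulate a $(g-p)/2$-sample by replacing each label, with probability $1/2$, by a bit of mean $-p(x)$. Run the weak learner $O(\eta^{-1}\log(1/(\eta\delta)))$ times on such samples. Take as candidates its outputs, the functions $1$ and $\operatorname{sign}p$, and the negatives of all these. If (5) fails, then with high probability some candidate has $\langle h,g-p\rangle\ge2\eta$.

Estimate these correlations to within $\eta/2$ on fresh examples. Stop if all estimates are below $3\eta/2$. Otherwise we have found $h$ with $\langle h,g-p\rangle\ge\eta$, and we replace $p$ by $p+\eta h$ clipped to $[-1,1]$. This lowers $\|g-p\|_2^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ updates.

**A weak learner implies (1).** By (5), for every $f\in\mathcal F$,
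$$\langle\operatorname{sign}p,g\rangle\ge\mathbb E_\mu|p|-2\gamma\ge\langle f,p\rangle-2\gamma\ge\langle f,g\rangle-4\gamma.$$
Rescaling $\gamma$ gives (1).

**A weak learner implies (2).** From empirical source quantiles, choose $O(1/\epsilon)$ thresholds that with high probability cut the line into intervals of source mass at most $\epsilon/4$. These intervals have target mass at most $3\epsilon/8$.

For each threshold $t$ and each stratum $j$, apply (5) to the bit $2\cdot\mathbf 1[S\le t]-1$, with $2\gamma=\epsilon/4$. Call the result $p_t(j,\cdot)$. By the form of $w^*$,
$$\Big|\mathbb E_Q\frac{1+p_t}2-F_Q(t)\Big|\le\frac12\cdot\frac32\cdot\frac\epsilon4=\frac{3\epsilon}{16}.$$
The functions $p_t$ depend only on source data. So $O(\epsilon^{-2}\log(2/\epsilon))$ target examples estimate all these expectations to within $\epsilon/16$. The threshold whose estimate is closest to $1-\alpha$ has coverage error at most $3\epsilon/8+2\cdot\epsilon/4<\epsilon$. The failure probabilities can be chosen to sum to less than $1/3$.

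**(2) implies (3).** Take $c=1/2$ and $k=1$.

**(3) implies a weak learner.** Fix $\gamma$. Let $m$ be the number of target examples in (3), and put
$$a=\tfrac14\min\Big\{1,\sqrt{L/(m+1)}\Big\},\qquad\kappa=a\gamma/4.$$
Then $a/\epsilon\ge\min\{L^k,L^{c/2}\}/\mathrm{poly}(r)$. We can therefore choose $L=\mathrm{poly}(r/\gamma)$ such that $\epsilon\le\bar\alpha\kappa/8$.

Let $\mathcal G$ be the set of $g$ with $\sup_f|\langle f,g\rangle|\ge\gamma$ and $|\langle1,g\rangle|\le\kappa$. For each $g\in\mathcal G$, choose $f\in\mathcal F$ with $|\mathrm{Cov}_\mu(f,g)|\ge\gamma/2$. Choose the sign in $\mu_g=(1\pm a(f-\mathbb E_\mu f))\mu$ so that
$$\mathbb E_{\mu_g}g\ge a\gamma/2-\kappa=\kappa.$$

Let $\Gamma$ be any finitely supported law on $\mathcal G$, and draw keys $g_1,\dots,g_L\sim\Gamma$. Give stratum $j$ the target covariate law $\mu_{g_j}$, with bits of mean $g_j$ in the planted instance and fair bits in the null instance. Both are stratified instances, and the planted one has $\mathbb E_Q\zeta\ge\kappa$.

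Let $Z_j$ consist of a Poisson number of draws from $\mu_{g_j}$, with mean $2(m+1)/L$. Relative to the same number of draws from $\mu$, the second moment of its likelihood ratio is at most $\exp(2(m+1)a^2/L)\le e$. Simulate the data as in Section A.6(a), without the atom.

By Lemmas 4.1 and 4.2, we can fix the randomness of $\phi$ to obtain a deterministic Boolean circuit with
$$\mathbb E_{g\sim\Gamma}\,\mathrm{Adv}_\phi(g)^2\ge\eta_0:=\frac{(\bar\alpha\kappa/8)^2}{eL^2}.$$
Its size is bounded by a polynomial that does not depend on $\Gamma$. There are finitely many such circuits. By the minimax theorem, some distribution over them satisfies $\mathbb E_\phi\mathrm{Adv}_\phi(g)^2\ge\eta_0$ for *every* $g\in\mathcal G$.

We sparsify this distribution as in Lipton & Young (1994). The quantity $\mathrm{Adv}_\phi(g)^2$ is the mean of the function $W_\phi$ in (4), which depends on $4n(r+1)$ bits. By Hoeffding's inequality and a union bound over these bits, there is a list of $O(nr/\eta_0^2)$ circuits whose average $W_\phi$ is within $\eta_0/2$ of $\mathbb E_\phi W_\phi$ on every input. For $\phi$ uniform in this list,
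$$\mathbb E_\phi\mathrm{Adv}_\phi(g)^2\ge\eta_0/2\qquad\text{for all }g\in\mathcal G.$$

Finally, we turn this into a predictor. Pick $\phi$ from the list and $i\in[n]$ uniformly. Take a $g$-sample and replace its labels after position $i$ by fair coins. Let $\phi_\pm(x)$ be the value of $\phi$ when the $i$th example is replaced by $(x,\pm1)$, and put $h_0=(\phi_+-\phi_-)/2$.

Given $\phi$ and $i$, the mean of $\langle h_0,g\rangle$ is the change in $\mathbb E\phi$ when the $i$th label goes from fair to genuine. Telescoping over $i$ gives
$$\mathbb E[\langle h_0,g\rangle\mid\phi]=\mathrm{Adv}_\phi(g)/n.$$
Take a fresh $g$-sample $\mathcal D$, and a fresh $0$-sample $\mathcal D_0$ obtained by randomizing labels. Put $h=(\phi(\mathcal D)-\phi(\mathcal D_0))\,h_0$. Then, for $g\in\mathcal G$,
$$\mathbb E\langle h,g\rangle=\frac1n\mathbb E_\phi\mathrm{Adv}_\phi(g)^2\ge\frac{\eta_0}{2n}.$$
Since $\langle h,g\rangle\le1$, it is at least $\eta_0/(4n)$ with probability at least $\eta_0/(4n)$.

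If $\sup_f|\langle f,g\rangle|\ge\gamma$ but $g\notin\mathcal G$, then $|\langle1,g\rangle|>\kappa$. Returning $h$ or the constant $1$, each with probability $1/2$, is therefore a weak learner. ∎
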